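# Minimax rates for large dimensional covariance matrices under trace conditions on the dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

For dependent Gaussian observations satisfying a trace condition, the banded sample covariance matrix is known to converge in operator norm at the rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$. We improve this to $(n^{-1}\log p)^{\alpha/(2\alpha+1)}$ under the same hypotheses, and determine the minimax risk up to constants for all $n$ and $p$. It is of strictly larger order than for independent observations. For $p\ge n$ we also find the minimax rate when the trace of only one power is bounded, which allows long memory. Banding and suitable tapering attain these rates.

**Key words and phrases.** Covariance matrices, dependent observations, long memory, banding, tapering, minimax rate, operator norm.

**AMS 2020 Subject Classifications.** Primary 62H12; Secondary 62C20, 62M10, 60B20.

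## 1 Introduction

In brain imaging and genomics, thousands of variables are recorded on comparatively few occasions. The data form a matrix $X_{p\times n}=((x_{jt}))$ whose columns have a common covariance matrix $\Sigma_p$, which is to be estimated. The columns are often correlated. See [Efron, 2009] for microarrays, and [Shu and Nan, 2019] for fMRI series with long memory.

Suppose the entries of $\Sigma_p$ decay away from the diagonal with exponent $\alpha$, as defined in Section 2. For independent columns, [Bickel and Levina, 2008] obtained the operator norm rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$ by banding the sample covariance matrix. [Cai et al., 2010] showed that the minimax rate is

$$\min\Big\{n^{-\frac{\alpha}{2\alpha+1}}+\sqrt{n^{-1}\log p},\ \sqrt{p/n}\Big\},\tag{1.1}$$

and [Xiao and Bunea, 2014] showed that banding attains it.

[Bhattacharjee and Bose, 2014, Theorem 3.1] extended the rate of Bickel and Levina to dependent Gaussian columns, under a trace condition that involves two rows at a time. [Shu and Nan, 2019] obtained entrywise bounds, and rates for sparse matrices, under conditions on single rows that permit long memory. Applied to banding, entrywise bounds give an exponent of at most $\alpha/(2\alpha+2)$.

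Recently [Huang et al., 2026] obtained (1.1), with a data-driven bandwidth, for dependent observations. They assume that all quadratic forms averaged over the sample concentrate as in the independent case. For Gaussian data this holds when $\mathrm{Var}(vec(X_{p\times n}))$ has bounded norm. It does not follow from the trace condition (see Example 2.1).

We find the exact rate under the trace condition (see Theorem 3.1). The exponent of Bhattacharjee and Bose improves to $\alpha/(2\alpha+1)$ with no further assumption. However, no estimator attains (1.1), even for stationary first order vector autoregressions.

The trace condition bounds all powers of certain correlation matrices. We next bound only the $r$-th power, and obtain the minimax rate for every $r>1$ when $p\ge n$ (see Theorem 3.2). If $\log p=n^{o(1)}$, any single $r>2$ already gives a faster rate than was known under the full condition. Both upper bounds come from one inequality for Schur products (see Theorem 3.3), which also covers tapering (see Theorem 3.4).

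## 2 The model, assumptions and examples

Let $n\ge1$ and $p\ge2$. The entries of $X_{p\times n}$ are jointly Gaussian with mean zero, and each column $C_{tp}$, $1\le t\le n$, has covariance matrix $\Sigma_p=((\sigma_{ij}))$. We write $\|\cdot\|_2$ for the operator norm and $*$ for the Schur product. Fix $0<\epsilon<1$ and $\alpha,C_0>0$, and let

$$\mathcal U=\Big\{\Sigma_p:\ \epsilon\le\lambda_{\min}(\Sigma_p)\le\lambda_{\max}(\Sigma_p)\le\epsilon^{-1},\ \ \max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le C_0k^{-\alpha}\ \ \forall k\ge1\Big\}.$$

**Dependence structures.** Let $R_j$ be the $n\times n$ correlation matrix of the $j$-th row. For $1<r\le\infty$, let $\mathcal P_r(M)$ be the set of laws as above with $\Sigma_p\in\mathcal U$ and

$$\max_j n^{-1}\mathrm{Tr}(R_j^r)\le M^r\quad(r<\infty),\qquad \max_j\|R_j\|_2\le M\quad(r=\infty).\tag{2.1}$$

These classes grow as $r$ decreases. We assume no stationarity, and impose no condition on lagged covariances between different rows. Throughout,

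$$s=r/(r-1),\qquad\text{with } s=1 \text{ for } r=\infty.$$

To compare with [Bhattacharjee and Bose, 2014], put $z_{jt}=x_{jt}/\sqrt{\sigma_{jj}}$. Let $\Gamma^{jk}_\pm$ be the correlation matrix of $(z_{jt}\pm z_{kt})_{t\le n}$, with $j\ne k$ for the minus sign. Their trace condition is

$$\max_{j,k}\,n^{-1}\mathrm{Tr}\big((\Gamma_\pm^{jk})^r\big)\le M^r\qquad\text{for all } r=1,2,\dots\tag{2.2}$$

This is equivalent to $\|\Gamma^{jk}_\pm\|_2\le M$. Since $\Gamma_+^{jj}=R_j$, it implies (2.1) with $r=\infty$.

Conversely, the series $(z_{jt}\pm z_{kt})_t$ has variance at least $2\epsilon^2$, and its covariance matrix is dominated by $2R_j+2R_k$. So every law in $\mathcal P_\infty(M)$ satisfies (2.2) with constant $2M/\epsilon^2$. Thus $\mathcal P_\infty(M)$ is their model, up to the value of $M$ and their convention that all $\sigma_{ij}\neq0$ (see Remark 3.4).

**Example 2.1.** Let $x_{jt}=Z_{j+t}$, where the $Z_i$ are i.i.d. standard normal. Then $\Sigma_p=I_p$ and $R_j=I_n$, so the law is in $\mathcal P_\infty(1)$. However, $y_t=p^{-1/2}\sum_jx_{jt}$ is a moving average of length $p$, and $n^{-1}\sum_ty_t^2$ has variance of order $\min(p,n)/n$. Thus the trace condition permits very strong dependence in linear combinations of many rows.

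**Example 2.2.** Suppose $R_j(t,u)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i(t-u)x}f_j(x)\,dx$ with $f_j\geq 0$. The eigenvalue belonging to a unit eigenvector $y$ is the mean of $f_j$ under the density $(2\pi)^{-1}|\sum_ty_te^{itx}|^2$. Applying Jensen's inequality and summing over an eigenbasis gives

$$n^{-1}\mathrm{Tr}(R_j^r)\le(2\pi)^{-1}\int_{-\pi}^{\pi} f_j^r.$$

Hence long memory rows with $f_j(x)\le C|x|^{-2d}$, $0<d<1/2$, satisfy (2.1) for every $1<r<1/(2d)$.

## 3 Results

Let $\hat\Sigma_p=n^{-1}\sum_{t}C_{tp}C_{tp}'$. Infima over $\tilde\Sigma$ run over all estimators based on $X_{p\times n}$.

**Banding.** For $A=((a_{ij}))$, let $B_k(A)=((a_{ij}1(|i-j|\le k)))$. In the first theorem $M$ may depend on $n$ and $p$.

**Theorem 3.1.** *Let $M\ge2$ and*

$$\psi_\infty=\min\Big\{1,\ \Big(\frac{M\log p}{n}\Big)^{\frac{\alpha}{2\alpha+1}},\ \Big(\frac{Mp\log p}{n}\Big)^{\frac12}\Big\}.$$

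*There are $c,C>0$, depending only on $\epsilon,\alpha,C_0$, such that the following hold.*

*(a) If $M\log p\le n$ and $k_n=\lceil(n/(M\log p))^{1/(2\alpha+1)}\rceil$, then*

$$\sup_{\mathcal P_\infty(M)}E\|B_{k_n}(\hat\Sigma_p)-\Sigma_p\|_2^2\le C\psi_\infty^2.$$

*(b) For all $n$ and $p$,*

$$\inf_{\tilde\Sigma}\sup_{\mathcal P_\infty(M)}P\big[\|\tilde\Sigma-\Sigma_p\|_2\ge c\psi_\infty\big]\ge 1/20.$$

*This remains true if the supremum is restricted to stationary first order vector autoregressions.*

If $M\log p>n$, then $\psi_\infty=1$ and the estimator $0$ attains this order. So the minimax mean squared error is of order $\psi_\infty^2$ in all cases.

**Remark 3.1.** Under the hypotheses of Theorem 3.1 of [Bhattacharjee and Bose, 2014], with $\log p=o(n)$, part (a) gives

$$\|B_{k_n}(\hat\Sigma_p)-\Sigma_p\|_2=O_P\big[(n^{-1}\log p)^{\frac{\alpha}{2\alpha+1}}\big].$$

If also $p\to\infty$, the ratio of $\psi_\infty$ to (1.1) tends to infinity. By part (b), estimation under the trace condition is therefore strictly harder than under independence.

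**Remark 3.2.** Theorem 3.3 of the same paper concerns correlations that are $O(a_n/n^2)$ from lag $a_n\geq1$ onwards, and gives the rate $(a_n^2n^{-1}\log p)^{\alpha/(2\alpha+2)}$. In that model the absolute row sums of $R_j$ are $O(a_n)$. So part (a) gives $(a_nn^{-1}\log p)^{\alpha/(2\alpha+1)}$, and consistency needs only $a_n\log p=o(n)$.

We now bound the trace of a single power.

**Theorem 3.2.** *Fix $1<r<\infty$ and $M\ge2$, and let*

$$\psi_r=\min\Big\{1,\ \Big(\frac{\log p}{n}\Big)^{\frac{\alpha}{2\alpha+s}}+\Big(\frac{\log p}{n^{1/s}}\Big)^{\frac{\alpha}{\alpha+1}}\Big\}.$$

*There are $c,C>0$, depending only on $\epsilon,\alpha,C_0,r,M$, such that the following hold.*

*(a) If $\log p\le n^{1/s}$ and $k_n=\big\lceil\min\{(n/\log p)^{1/(2\alpha+s)},(n^{1/s}/\log p)^{1/(\alpha+1)}\}\big\rceil$, then*

$$\sup_{\mathcal P_r(M)}E\|B_{k_n}(\hat\Sigma_p)-\Sigma_p\|_2^2\le C\psi_r^2.$$

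*(b) For all $p\ge n$,*

$$\inf_{\tilde\Sigma}\sup_{\mathcal P_r(M)}P\big[\|\tilde\Sigma-\Sigma_p\|_2\ge c\psi_r\big]\ge1/20.$$

**Remark 3.3.** Let $\log p=n^{o(1)}$. For $r>2$ the first summand of $\psi_r$ dominates. Its exponent increases from $\alpha/(2\alpha+2)$ to $\alpha/(2\alpha+1)$ as $r$ goes from $2$ to $\infty$. So the earlier exponent is exactly what a bound on the second power alone can deliver.

For $r\le2$ the second summand dominates. In that range the upper rate also follows from the entrywise bounds of [Shu and Nan, 2019], and the new part is (b). We do not determine the minimax rate when $r<\infty$ and $p<n$.

**Remark 3.4.** The lower bounds persist if all $\sigma_{ij}$ must be non-zero. In the constructions below, add to the columns i.i.d. $\mathcal N(0,\tau((2^{-|i-j|})))$ vectors, with $\tau>0$ small and outside a finite set. This adds no information, preserves the differences between the covariance matrices, and replaces $R_j$ by a convex combination of $R_j$ and $I_n$.

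The upper bounds rest on the next inequality, which needs no decay of the $\sigma_{ij}$.

**Theorem 3.3.** *Suppose (2.1) holds for some $1<r\le\infty$. Let $H=((h_{ij}))$ be symmetric, with $|h_{ij}|\le1$ and $\max_j\sum_i|h_{ij}|\le\kappa$. Put $w=\kappa Mn^{-1/s}$. Then, for an absolute constant $C$,*

$$\big(E\|H*(\hat\Sigma_p-\Sigma_p)\|_2^2\big)^{1/2}\le C\|\Sigma_p\|_2\big(\sqrt{w^s\log p}+w\log p\big).$$

For independent columns, bounds of this kind are due to [Levina and Vershynin, 2012] and [Chen et al., 2012].

**Tapering.** Let $g:[0,\infty)\to[0,1]$ be non-increasing and integrable, with $g(0)=1$ and $1-g(x)=O(x^\gamma)$ as $x\to0$. Put $G_k=((g(|i-j|/k)))$.

**Theorem 3.4.** *If $\gamma>\alpha$ and $k_n\le p$, then Theorems 3.1(a) and 3.2(a) hold with $G_{k_n}*\hat\Sigma_p$ in place of $B_{k_n}(\hat\Sigma_p)$, with $C$ depending also on $g$.*

**Remark 3.5.** Under (2.2), the exponent obtained for tapering in [Bhattacharjee and Bose, 2014] is $\frac{\gamma}{\gamma+1}\cdot\frac{\alpha}{2\alpha+2}$. By Theorem 3.4, the choice $g(x)=e^{-x^2}$ gives a non-negative definite estimator with the optimal exponent when $\alpha<2$. For any $\alpha$ one may instead replace the negative eigenvalues of the banded estimator by zero, which at most doubles its error.

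## 4 Proofs

Let $\|A\|_{S_q}$ be the $l_q$ norm of the singular values of $A$. Put $\|A\|_F=\|A\|_{S_2}$ and $\|A\|_{(1,1)}=\max_j\sum_i|a_{ij}|$. For symmetric $A$ we have $\|A\|_2\le\|A\|_{(1,1)}$. Condition (2.1) reads $\|R_j\|_{S_r}\le Mn^{1/r}$.

For vectors, $|x|$ and $|x|_1$ are the $l_2$ and $l_1$ norms. On random $p\times p$ matrices we use the norm

$$[F]_q=\big(p^{-1}E\|F\|_{S_q}^q\big)^{1/q}.$$

We write TV for total variation distance, KL for Kullback–Leibler divergence, and $P\phi=\int\phi\,dP$. The constants $c,C$ may change from line to line.

### 4.1 Lemmas

The first lemma is needed for Theorem 3.3. Its integration by parts step is familiar from matrix Khintchine and Poincaré inequalities; see [Huang and Tropp, 2021]. Iterating such inequalities for matrix chaos goes back to [Haagerup and Pisier, 1993]; see also [Bandeira et al., 2025]. Here we iterate along $K,K^2,K^4,\dots$, which keeps the coefficient of the variance term of order $\sqrt q$.

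**Lemma 4.1.** *Let $\zeta\sim\mathcal N(0,I_d)$, and let $K$ be a symmetric $pd\times pd$ matrix with $d\times d$ blocks $K_{ij}$. Define*

$$F_K=((\zeta'K_{ij}\zeta-\mathrm{Tr}K_{ij})),\qquad u(K)=\big\|((\|K_{ij}\|_2))\big\|_2,\qquad v(K)^2=\sup_{|x|=1}\sum_j\Big\|\sum_ix_iK_{ij}\Big\|_F^2.$$

*Then $[F_K]_q\le\sqrt{2q}\,v(K)+q\,u(K)$ for $q=2,4,8,\dots$*

*Proof.* We use induction on $q$, for all $K$ simultaneously. Replacing each block by its symmetric part leaves $F_K$ unchanged and increases neither $u(K)$ nor $v(K)$. So at each step we may assume $K_{ij}=K_{ij}'=K_{ji}$. Write $F,u,v$ for $F_K,u(K),v(K)$. The case $q=2$ follows from

$$[F]_2^2=2p^{-1}\sum_{i,j}\|K_{ij}\|_F^2\le2v^2.$$

We have $v=\sup_{|x|=1}\|(x'\otimes I_d)K\|_F$ and $\|K\|_2\le u$. Also $\|(K^2)_{ij}\|_2\le\sum_l\|K_{il}\|_2\|K_{lj}\|_2$. Hence

$$v(K^2)\le uv,\qquad u(K^2)\le u^2.\tag{4.1}$$

The matrix $V=((\mathrm{Tr}(K^2)_{ij}))$ satisfies $x'Vx=\|(x'\otimes I_d)K\|_F^2$, so $\|V\|_2=v^2$.

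Let $\partial_a=\partial/\partial\zeta_a$. The symmetric matrix $F_a=\partial_aF$ has entries $2(K_{ij}\zeta)_a$. Therefore

$$\sum_a(\zeta_aF_a-\partial_aF_a)=2F,\qquad\sum_aF_a^2=4(V+F_{K^2}).$$

By the first identity and Gaussian integration by parts,

$$2E\,\mathrm{Tr}F^{2q}=\sum_a\sum_{m=0}^{2q-2}E\,\mathrm{Tr}(F_aF^mF_aF^{2q-2-m})\le(2q-1)\sum_aE\,\mathrm{Tr}(F_a^2F^{2q-2}).$$

For the inequality, diagonalize $F$ and use $|x|^m|y|^{b-m}\le\frac mb x^b+(1-\frac mb)y^b$ with $b=2q-2$. The second identity and Hölder's inequality now give

$$[F]_{2q}^{2q}\le4q\,[V+F_{K^2}]_q\,[F]_{2q}^{2q-2}.$$

Apply the induction hypothesis to $K^2$ and use (4.1). We obtain

$$[F]_{2q}^2\le4q\big(v^2+\sqrt{2q}\,uv+qu^2\big)\le(2\sqrt q\,v+2qu)^2,$$

which is the assertion for $2q$. □

The remaining lemmas are needed for the lower bounds. The next one is a form of the standard multiple testing argument; see [Tsybakov, 2009, Chapter 2].

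**Lemma 4.2.** *Let $Y^{(1)},\dots,Y^{(D)}$ be independent, $D\ge1$. Under hypothesis $0$ all have law $P$. Under hypothesis $l\in\{1,\dots,D\}$, $Y^{(l)}$ has law $Q$ and the others have law $P$. Let $X_{p\times n}$ be a fixed function of these variables and of independent noise with a fixed law.*

*Suppose that under hypothesis $l$ the law of $X_{p\times n}$ is a mixture of laws in a class $\mathcal P$, all with column covariance $\Sigma^{(l)}$. Suppose also that $\|\Sigma^{(l)}-\Sigma^{(l')}\|_2\ge\Delta$ for $l\neq l'$. If*

$$Q\phi\le\tfrac15+\tfrac34(D+1)P\phi\qquad\text{for all measurable }0\le\phi\le1,\tag{4.2}$$

*then every estimator has error at least $\Delta/2$ with probability at least $1/20$ under some law in $\mathcal P$, up to taking a supremum over $\mathcal P$. Condition (4.2) holds if $\mathrm{KL}(Q,P)\le10^{-3}\log(D+1)$.*

*Proof.* Let $\hat l$ index a matrix $\Sigma^{(l)}$ nearest to the estimator. Under hypothesis $l$, the event $\hat l\ne l$ forces an error of at least $\Delta/2$. Apply (4.2) to the conditional probability of $\{\hat l=l\}$ given $Y^{(l)}$. This gives

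$$P_l[\hat l=l]\le\tfrac15+\tfrac34(D+1)P_0[\hat l=l],$$

which is trivially true for $l=0$ as well. So the average of the left side over $0\le l\le D$ is at most $19/20$. The first claim follows.

For the second, let $f=\log(dQ/dP)$ and $\mathcal K=\mathrm{KL}(Q,P)$. By $\log x\le x-1$ and Pinsker's inequality, $Qf_-\le \mathrm{TV}(P,Q)\le\sqrt{\mathcal K/2}$. Markov's inequality gives

$$Q\big[f>\tfrac12\log(D+1)\big]\le\frac{2(\mathcal K+\sqrt{\mathcal K/2})}{\log(D+1)}\le\frac15.$$

Off this event, $dQ/dP\le\sqrt{D+1}\le\frac34(D+1)$. □

**Lemma 4.3.** *Let $m\ge1$ and $0<\delta\le1/2$. Put $\rho_0=1-1/m$ and $\rho_1=1-1/(m(1+\delta))$. Let $P_*$ be the law of $n$ consecutive values of a centred stationary Gaussian AR(1) sequence with variance $1$ and coefficient $\rho_0$. Define $Q_*$ likewise with variance $1+\delta$ and coefficient $\rho_1$. Then $\mathrm{KL}(Q_*,P_*)\le\delta^2(1+n/m)$.*

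*Proof.* The innovation variances are $(1+\rho_0)/m$ and $(1+\rho_1)/m$, and $\rho_1-\rho_0=\delta/(m(1+\delta))$. For $x\ge0$,

$$\mathrm{KL}\big(\mathcal N(\mu,(1+x)\sigma^2),\mathcal N(0,\sigma^2)\big)\le\frac{x^2}4+\frac{\mu^2}{2\sigma^2}.$$

By the chain rule, $\mathrm{KL}(Q_*,P_*)\le\frac{\delta^2}4+(n-1)\big(\frac{\delta^2}{4m^2}+\frac{\delta^2}{2m}\big)$. □

The last lemma shows that a rare large value of a hidden common factor can imitate an increase in variance.

**Lemma 4.4.** *Let $1<r<\infty$, $0<\delta\le1$, $\beta>0$ and $a\ge\sqrt2\beta$, and let $1\le J\le N$ be integers. Let $G$ satisfy $|G|\le\beta$ and $EG^2\le1$, and let $Z\sim\mathcal N(0,1)$ be independent of $G$. Suppose*

$$N\cdot\mathrm{TV}\big(\mathcal L(Z+\sqrt\delta G),\mathcal N(0,1+\delta)\big)\le\tfrac1{20},\qquad \delta a^{-2}(20+2\beta^2J^{-1/s})\le N^{-1/s}.\tag{4.3}$$

*Then there is a mixture $P$ of laws $\mathcal N_N(0,T)$ with the following properties. Every $T$ has constant diagonal $1+\delta\beta^2/a^2$ and satisfies $\|T\|_{S_r}\le2N^{1/r}$. With $Q=\mathcal N(0,(1+\delta)I_N)$ and $\Lambda=(40\sqrt N)^{J+1}e^{a^2}$,*

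$$Q\phi\le\tfrac15+\Lambda P\phi\qquad\text{for all measurable }0\le\phi\le1.$$

*Proof.* Put $\tau=\sqrt\delta/a$. Split $\{1,\dots,N\}$ into $J$ sets of size at most $2N/J$, and let $j(t)\in\{1,\dots,J\}$ label the set containing $t$. For $y\in[-\beta,\beta]^N$ define

$$Y_t=Z_t+\tau\Big(y_t\xi_0+\sqrt{\beta^2-y_t^2}\ \xi_{j(t)}\Big),\qquad 1\le t\le N,$$

where the $Z_t$ and $\xi_0,\dots,\xi_J$ are i.i.d. standard normal.

For fixed $y$, this vector is Gaussian with variances $1+\tau^2\beta^2$. Its covariance matrix is $T=I+\tau^2(yy'+\sum_jf_jf_j')$, where the $f_j$ have disjoint supports and $|f_j|^2\le2\beta^2N/J$. If $|y|^2\le20N$, then by (4.3),

$$\|T\|_{S_r}\le N^{1/r}+\tau^2N(20+2\beta^2J^{-1/s})\le2N^{1/r}.$$

Let $P$ be the law of $Y$ when $y$ consists of i.i.d. copies of $G$ conditioned on $|y|^2\le20N$, independently of the normal variables. The conditioning event has probability at least $19/20$.

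Given $\xi=(a,0,\dots,0)$ we have $Y_t=Z_t+\sqrt\delta y_t$. So this conditional law is within $1/10$ of $Q$ in total variation.

Now let $\xi$ range over the cube of half-width $h=1/(20\sqrt N)$ about that point. The conditional mean of $Y$ given $(y,\xi)$ moves by at most $2\tau\beta h\sqrt N\le1/10$. Since $\mathrm{TV}(\mathcal N(x,I),\mathcal N(0,I))\le|x|/2$, we have $E[\phi(Y)\mid\xi]\ge Q\phi-3/20$ on the cube. The cube has probability at least

$$\big(2h(2\pi)^{-1/2}e^{-h^2}\big)^{J+1}e^{-a^2}\ge(h/2)^{J+1}e^{-a^2}=1/\Lambda.$$

Integrating over it proves the lemma. □

### 4.2 Proof of Theorem 3.3

Write the $j$-th row of $n^{-1/2}X_{p\times n}$, as a column vector, in the form $A_j\zeta$, with one standard Gaussian vector $\zeta$ for all $j$. Then $H*(\hat\Sigma_p-\Sigma_p)=F_K$ with $K_{ij}=h_{ij}A_i'A_j$.

Put $\lambda=\|\Sigma_p\|_2$ and $\eta=Mn^{-1/s}$, so that $w=\kappa\eta$. Let $T_j=A_jA_j'=\sigma_{jj}R_j/n$. By (2.1),

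$$\|A_j\|_2^2\le\|A_j\|_{S_{2r}}^2=\|T_j\|_{S_r}\le\lambda\eta.$$

In particular $u(K)\le\lambda w$.

To bound $v(K)$, let $A(y)=\sum_iy_iA_i$ and $T(y)=A(y)A(y)'$ for $y\in\mathbb R^p$. We have

$$\|T(y)\|_{S_1}=y'\Sigma_py\le\lambda|y|^2,\qquad\|T(y)\|_{S_r}=\|A(y)\|_{S_{2r}}^2\le\lambda\eta|y|_1^2.$$

The first bound holds however strong the dependence is, and it supplies the gain over entrywise arguments. With $\bar s=\min(s,2)$, the two bounds imply

$$\|T(y)\|_{S_s}\le\lambda\,(|y|^2)^{2-\bar s}\,(\eta|y|_1^2)^{\bar s-1}.\tag{4.4}$$

For $s\le2$ this is Hölder's inequality, since $1/s=(2-s)+(s-1)/r$. For $s>2$ it holds because $s>r$.

Fix a unit vector $x$. Put $y^{j}=(h_{ij}x_i)_{i\le p}$ and $b_j=\sum_i|h_{ij}|x_i^2$. Then $|y^j|^2\le b_j$ and $\sum_jb_j\le\kappa$. By the Cauchy–Schwarz inequality, $|y^j|_1^2\le\kappa b_j$. So (4.4) gives

$$\begin{aligned}\sum_j\Big\|\sum_ix_iK_{ij}\Big\|_F^2&=\sum_j\mathrm{Tr}\big(T(y^j)T_j\big)\le\sum_j\|T(y^j)\|_{S_s}\|T_j\|_{S_r}\\&\le\lambda^2\eta(\eta\kappa)^{\bar s-1}\sum_jb_j\le\lambda^2w^{\bar s}.\end{aligned}$$

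Thus $v(K)\le\lambda w^{\bar s/2}$.

Let $q$ be the smallest power of two with $q\ge\max(2,\log p)$. Then $q\le3\log p$, and by Lemma 4.1,

$$(E\|F_K\|_2^2)^{1/2}\le p^{1/q}[F_K]_q\le e\lambda\big(\sqrt{2qw^{\bar s}}+qw\big).$$

For $s\le2$ this is the assertion. For $s>2$ the first summand is at most the second, and the assertion follows again. □

### 4.3 Proof of Theorems 3.1(a), 3.2(a) and 3.4

For $\Sigma_p\in\mathcal U$ we have $\|B_k(\Sigma_p)-\Sigma_p\|_{(1,1)}\le C_0k^{-\alpha}1(k<p)$. Put $\bar k=\min(k,p)$. Theorem 3.3 with $\kappa=3\bar k$ gives

$$\big(E\|B_k(\hat\Sigma_p)-\Sigma_p\|_2^2\big)^{1/2}\le C\Big[k^{-\alpha}1(k<p)+\sqrt{\frac{(\bar kM)^s\log p}{n}}+\frac{\bar kM\log p}{n^{1/s}}\Big].\tag{4.5}$$

In Theorem 3.1(a), $s=1$ and $k_nM\log p\le2n$. So the third term is at most a constant times the second. If $k_n<p$, the first term is also at most the second. The second is of order $\psi_\infty$. In Theorem 3.2(a), the choice of $k_n$ makes each term at most $Ck_n^{-\alpha}\le C\psi_r$.

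For tapering, $\|G_k\|_{(1,1)}\le1+2k\int_0^\infty g$, so the stochastic terms are as in (4.5). For the bias, use $1-g(x)\le\min(1,Cx^\gamma)$. Split each column into the ranges $|i-j|=1$, then $2^m<|i-j|\le2^{m+1}$ for $1\le 2^m<k$, and the rest. This gives

$$\|G_k*\Sigma_p-\Sigma_p\|_{(1,1)}\le Ck^{-\gamma}\Big(1+\sum_{m\geq0:\,2^m<k}2^{m(\gamma-\alpha)}\Big)+C_0k^{-\alpha}\le Ck^{-\alpha}.$$

Since $k_n\le p$, the same rates follow. □

### 4.4 Proof of Theorem 3.1(b)

The construction hides slowly varying series in directions spread over many rows. Placing these series at different frequencies keeps each row weakly dependent. Alternatives localized in frequency also underlie the lower bound of [Cai et al., 2013] for Toeplitz matrices. We treat all $1<r\le\infty$, for use in Section 4.5.

*The hypotheses.* Let $k_*=(n/(M^s\log p))^{1/(2\alpha+s)}$, and let $k$ be the largest power of two not exceeding $\min\{p,\max(2,k_*)\}$. Form $\lfloor p/k\rfloor$ disjoint blocks of $k$ consecutive rows. Different blocks are independent. The remaining rows have independent standard normal entries.

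Let $e_1,\dots,e_k$ be an orthonormal Hadamard basis of $\mathbb R^k$, with entries $\pm k^{-1/2}$. Put $L=k/2$ if $r=\infty$, and $L=1$ otherwise. For $l\le L$, let $U_l$ be the $k\times2$ matrix $(e_{2l-1},e_{2l})$, and let $O_l$ be the rotation of the plane by $2\pi l/L$. Within a block, the $t$-th column is

$$\sum_{l=1}^LU_lO_l^tY^{(l)}_t+\sum_{i>2L}e_iZ_{it}.$$

Here the $Z_{it}$ are i.i.d. standard normal, and the bivariate sequences $Y^{(l)}$ are independent of each other and of the $Z_{it}$.

Over all blocks there are $D=L\lfloor p/k\rfloor$ such sequences. We use the hypotheses of Lemma 4.2 with $P=P_*\otimes P_*$ and $Q=Q_*\otimes Q_*$ from Lemma 4.3, where

$$m=1+\tfrac12(kM/26)^s,\qquad\delta=c_0\min\Big\{k^{-\alpha},\sqrt{(kM)^sn^{-1}\log(D+1)}\Big\}$$

and $c_0>0$ is a small constant. Isotropic Gaussian innovations are rotation invariant. So each hypothesis is a stationary first order vector autoregression.

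*The covariance matrices.* Under hypothesis $0$, $\Sigma_p=I_p$. Under each other hypothesis, $\delta U_lU_l'$ is added to one block. These matrices are at mutual distance $\delta$. The perturbation has absolute column sums at most $2\delta$ and vanishes for $|i-j|\ge k$. Hence $\Sigma_p\in\mathcal U$ if $c_0$ is small.

*The trace condition.* A sequence $Y^{(l)}$ with variance $\theta$ and coefficient $\rho$ contributes

$$\frac2k\,\theta\rho^{|h|}\cos(2\pi lh/L)$$

to the lag $h$ autocovariance of each row of its block. The sum of these cosines over $l\le L$ is $L$ if $L$ divides $h$, and is $0$ otherwise. So under every hypothesis the lag $h\ne0$ autocovariance is at most

$$\frac{2L}k\rho_0^{|h|}1(L\text{ divides }h)+\frac3k\rho_1^{|h|}$$

in absolute value.

Let $W$ be the off-diagonal part of the covariance matrix of the row. We have $L\sum_{i\ge1}\rho_0^{iL}\le\sum_{h\ge1}\rho_0^h=m-1$ and $\sum_{h\ge1}\rho_1^h=m(1+\delta)-1$. Hence

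$$\|W\|_2\le\|W\|_{(1,1)}\le13(m-1+\delta)/k.$$

If $r<\infty$, then $L=1$ and $W$ is $2\theta/k$ times the difference of two correlation matrices. So $\|W\|_{S_1}\le6n/k$, and we use $\|W\|_{S_r}\le\|W\|_{S_1}^{1/r}\|W\|_2^{1/s}$. Row variances are at least $1$. Therefore, for every $1<r\le\infty$,

$$n^{-1/r}\|R_j\|_{S_r}\le1+\frac{13}k(m-1+\delta)^{1/s}\le1+\frac M2\le M,$$

provided $c_0\le\frac12(2/13)^s$. All hypotheses thus lie in $\mathcal P_r(M)$.

*Conclusion.* By Lemma 4.3, for $c_0$ small,

$$\mathrm{KL}(Q,P)\le2\delta^2(1+n/m)\le10^{-3}\log(D+1).$$

Lemma 4.2 gives the lower bound $\delta/2$.

For $r=\infty$ we have $D\ge p/4$, so $\log(D+1)\ge c\log p$. Since $\frac12\min(p,k_*)\le k\le\max(2,k_*)$, it follows that $\delta\ge c\psi_\infty$. None of the constants depends on $M$. □

### 4.5 Proof of Theorem 3.2(b)

It suffices to take $M=2$. Since $p\ge n$, in Section 4.4 we have $k_*\le p^{1/(2\alpha+1)}$. Hence $k\ge k_*/2$ and $\log(D+1)\ge\max\{\log2,\log(p/k)\}\ge c\log p$. That construction therefore gives the lower bound

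$$c\min\big\{1,(n^{-1}\log p)^{\alpha/(2\alpha+s)}\big\}.$$

This proves the theorem for bounded $n$. It remains to obtain the lower bound $c\min\{1,(n^{-1/s}\log p)^{\alpha/(\alpha+1)}\}$ for all large $n$, uniformly in $p\ge n$.

*The parameters.* With a small constant $c_2>0$, now put

$$k=\big\lceil(n^{1/s}/\log p)^{1/(\alpha+1)}\big\rceil,\quad\delta=c_2k^{-\alpha},\quad b=\max\{1,\lfloor(k/4)^s\rfloor\},\quad N=\lceil n/b\rceil,\quad D=\lfloor p/k\rfloor.$$

Then $\delta$ has the required order. For large $n$ we have $k\le p$, $b\le n$, $N\asymp n/k^s$ and $cn^{\alpha/(\alpha+1)}\le N\le n$. Moreover

$$\delta\le c_2kn^{-1/s}\log p\le Cc_2N^{-1/s}\log p.\tag{4.6}$$

Let $\nu=1/(2s(\alpha+1))$, $c_1=(s-1)\nu/2<1/4$ and $a=\sqrt{c_1\log p}$. We choose $G,\beta,J$ in Lemma 4.4 according to the size of $p$.

*Case 1: $\log p\le n^{1/(2s)}$.* Here $k\ge n^\nu$ and $\delta\le n^{-\alpha\nu}$. We match moments by Gaussian quadrature, a standard device for normal mixtures; see [Wu and Yang, 2020].

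Fix an integer $d>1/(\alpha\nu)$. Let $G$ follow the $d$-point Gauss–Hermite rule. It is bounded by a constant $\beta$ and has the standard normal moments up to order $2d-1$. If $\varphi$ is the standard normal density, Taylor's formula gives

$$\Big\|\varphi(\cdot-x)-\sum_{i<2d}\frac{(-x)^i}{i!}\varphi^{(i)}\Big\|_{L^1}\le\frac{x^{2d}}{(2d)!}\|\varphi^{(2d)}\|_{L^1}.$$

Average this over $x=\sqrt\delta G$ and over $x\sim\mathcal N(0,\delta)$. The polynomial parts agree, so the total variation distance in (4.3) is at most $C\delta^d=o(1/n)$. Take $J=1$. Then

$$k\Lambda=1600\,kNp^{c_1}\le Cnk^{1-s}p^{c_1}\le Cn^{1-2c_1}p^{c_1}\le Cp^{1-c_1}.$$

*Case 2: $\log p>n^{1/(2s)}$.* Take $\beta=2\sqrt{\log n}$ and $J=\lceil\beta^{2s}\rceil$. Let $G=\tilde Z1(|\tilde Z|\le\beta)$ with $\tilde Z$ standard normal. The total variation distance in (4.3) is at most $P[|\tilde Z|>\beta]\le2n^{-2}$. For large $n$,

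$$\log(k\Lambda)\le c_1\log p+C(\log n)^{s+1}\le\tfrac12\log p.$$

In both cases $\beta^2J^{-1/s}$ is bounded by a constant. So (4.6) gives the second condition in (4.3) once $c_2$ is small. For large $n$ the first condition holds too, as do $J\le N$, $a^2\ge2\beta^2$ and

$$\Lambda\le\tfrac34\,p/k\le\tfrac34(D+1).$$

Thus Lemma 4.4 provides laws $P,Q$ on $\mathbb R^N$ that satisfy (4.2).

*The hypotheses.* Form $D$ disjoint blocks of $k$ consecutive rows, and fill the other rows with independent standard normal entries. Let $e=k^{-1/2}(1,\dots,1)'$. With $Y^{(1)},\dots,Y^{(D)}$ as in Lemma 4.2, let the $t$-th column of block $l$ be

$$e\,Y^{(l)}_{\lceil t/b\rceil}+(I_k-ee')Z^{(l)}_t,$$

where the $Z_t^{(l)}$ are i.i.d. $\mathcal N(0,I_k)$ and independent of the $Y^{(l)}$.

Each hypothesis is a mixture of Gaussian laws with identically distributed columns. A block of $\Sigma_p$ equals $I_k+\delta\beta^2a^{-2}ee'$ if its sequence has law $P$, and $I_k+\delta ee'$ if it has law $Q$. The resulting matrices are at mutual distance at least $\delta/2$. They lie in $\mathcal U$ if $c_2$ is small.

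In every mixture component, a row of a block has variance at least $1$ and covariance matrix

$$(1-k^{-1})I_n+k^{-1}STS'.$$

Here $S$ is the $n\times N$ matrix with entries $1(i=\lceil t/b\rceil)$, so $\|S\|_2^2\le b$. Also $\|T\|_{S_r}\le2N^{1/r}$, both for the components of $P$ and for $Q$. Hence

$$n^{-1/r}\|R_j\|_{S_r}\le1-\frac1k+\frac{2b}k\Big(\frac Nn\Big)^{1/r}.$$

If $b=1$, the right side is at most $2$. If $b>1$, then $N\le2n/b$ shows that it is at most $1+4b^{1/s}/k\le2$.

So all components lie in $\mathcal P_r(2)$, and Lemma 4.2 gives the lower bound $\delta/4$. The larger of the two lower bounds is at least $c\psi_r$. □
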